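# Learning k-Rule Multiple Context-Free Languages Without Overgeneralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative learning from positive data is studied for learners that must present their guesses as grammars. The targets form the family $F(d,k)$ of languages generated by non-erasing multiple context-free grammars of dimension at most $d$ with at most $k$ rules. For all $d$ and $k$, this family is shown to have a conservative, consistent and responsive learner whose guesses are grammars of dimension at most $d$ with integer rule weights. For context-free targets, unweighted guesses of dimension 2 also suffice. It is then shown that unweighted guesses of dimension $d$ do not suffice, for any $d$, once the alphabet has two letters and $k$ exceeds an absolute constant. Every algorithm that learns $F(d,k)$ with such guesses, of whatever size, guesses $\Omega(k)$ distinct proper supersets of some target, even if it is given a decision procedure for the target. No bounds on running time are claimed.

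## 1 Introduction

In the model of Gold (1967), a learner that sees only sentences of its target can never refute a guess that properly contains the target. We call such a guess an *overgeneralization*. Angluin (1980) introduced *conservative* learners, which keep a guess until the data contradict it and therefore cannot afford to overgeneralize. Berwick (1985) proposed the avoidance of overgeneralization as a principle of language acquisition.

Kapur & Bilardi (1990) characterized conservative learnability by the computability of least upper bounds, for learners whose guesses are total Turing machines. Lange & Zeugmann (1993) showed that the power of conservative learners depends on the space of guesses. Their separating families, like Angluin's, are built for the purpose. These results do not say whether a learner that works with *grammars* can avoid overgeneralization on the grammar families of linguistics.

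We study this question for multiple context-free grammars (Seki, Matsumura, Fujii & Kasami, 1991; Vijay-Shanker, Weir & Joshi, 1987). Dimension 1 gives the context-free grammars, and dimension 2 includes the tree-adjoining grammars. Shinohara (1994) showed that non-erasing grammars of this kind become learnable when the number of rules is bounded, with no bound on their length. In Section 2 we recall why Turing machines then suffice as conservative guesses. The difficulty with grammars is that inclusion between them is undecidable and that they are not closed under intersection.

In Section 3, we show that integer rule weights overcome this difficulty in every dimension. A weighted grammar accepts a string if some derivation of it has positive weight. Its language is still semilinear and its emptiness problem is still decidable. For context-free targets, the weights can be exchanged for one extra dimension. The learner arranges that a doubtful guess omits a sentence from every possible target. This adapts the *poisoning* of guesses known for r.e. indices (see Case & Kötzing, 2016). The work lies in carrying it out inside a fixed grammar.

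In Section 4, we show that no dimension suffices for itself without weights, when $k$ is large and there are at least two letters. Since guesses may be arbitrarily large, we have to control every grammar for the target. We construct languages for which every correct grammar can be verified to cover the language, and for which this verification forces a prediction about a computation. The closest precedent we know is Hopcroft's (1969) observation that equivalence to certain fixed unbounded context-free languages is decidable. Both sections use the method of invalid computations (Hartmanis, 1967; for weighted automata, see Almagor, Boker & Kupferman, 2011).

## 2 Background

Let $\Sigma$ be a finite alphabet and $\varphi_0,\varphi_1,\ldots$ a standard enumeration of the partial recursive functions. A *total index* for a language is a program that decides it. A *text* for $L$ is an infinite sequence whose members are exactly the strings of $L$. An *inductive inference machine (IIM)* is an algorithm that reads a text and outputs guesses. It *learns* $L$ if, on every text for $L$, its guesses converge to a correct one. It is *conservative* if it keeps any guess that contains the data, and *consistent* if each guess contains the data. Our machines guess at every stage, so they are *responsive*. A conservative IIM that learns $L$ never overgeneralizes on a text for $L$.

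In a multiple context-free grammar, each nonterminal derives tuples of strings of a fixed length, its *dimension*. The start symbol has dimension 1. A rule has the form
$$A(\alpha_1,\ldots,\alpha_r)\leftarrow B_1(\mathbf x_1),\ldots,B_n(\mathbf x_n),\qquad n\ge 0 .$$
The variables on the right are distinct. The $\alpha_i$ are strings of terminals and these variables, with no variable used twice. A *$d$-grammar* has all dimensions at most $d$. It is *non-erasing* if every variable is used and no $\alpha_i$ is empty. We write $F(d,k)$ for the family of non-empty languages of non-erasing $d$-grammars with at most $k$ rules. Guesses need not be non-erasing.

A *weighted* $d$-grammar has an integer attached to each rule. Its language consists of the strings with a derivation of positive total weight.

A *linear set* consists of a constant vector plus all non-negative integer combinations of finitely many non-zero *periods*. A *semilinear* set is a finite union of linear sets. We use the decidability of Presburger arithmetic and the following standard facts (Parikh, 1966; Seki et al., 1991).

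- The languages of $d$-grammars are effectively closed under union and finite transductions. These include inverse morphisms and intersections with regular sets.
- We may assume that every nonterminal is useful, that every variable is used, and that the components of a tuple appear in the derived string in their given order.
- The rule counts of derivations, and hence the letter counts of strings, form effectively semilinear sets. Membership and emptiness are therefore decidable, also for weighted grammars.
- The periods for the letter counts can be taken to be the letter counts of *loops*. A loop is a derivation of a nonterminal $A$ with one open leaf, also labelled $A$.

The next result is a form of Shinohara's theorem.

**Theorem 1.** (i) From a finite non-empty $S$ one can compute a finite set of non-erasing $d$-grammars with at most $k$ rules, the *candidates* for $S$, with the following property. Each generates a superset of $S$, and each $L\in F(d,k)$ containing $S$ contains the language of a candidate.

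(ii) Each $L\in F(d,k)$ has a finite non-empty subset $T$ such that every member of $F(d,k)$ containing $T$ contains $L$.

**Proof.** A fixed finite stock of nonterminals suffices. A rule used in deriving $w$ has at most $|w|$ symbols in its components. For (i), take all grammars with at most $k$ rules that generate a superset of $S$ and obey this bound for the longest $w\in S$.

For (ii), build a tree whose root is the empty grammar. If $L\not\subseteq L(G)$, let $w(G)$ be the first string of $L-L(G)$. The children of $G$ are the grammars with at most $k$ rules that generate $w(G)$ and extend $G$ by rules obeying the bound for $w(G)$. This tree is finite. Let $T$ consist of all the $w(G)$. Given a grammar with at most $k$ rules that generates $T$, we can descend through subsets of its rules to a node that generates all of $L$. □

If Turing machines are allowed as guesses, this already gives conservative learning. Map $S$ to the candidate language with lexicographically least characteristic sequence. A total index for it is computable, and the map is a full-range least upper bound function, so Theorem 3 of Kapur & Bilardi (1990) applies. We believe this device goes back to Kapur (1991) and Kanazawa (1998). It does not reveal *which* candidate has been chosen.

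We next fix an encoding of computations (Minsky, 1967; Conway, 1972).

**Lemma 1.** There are an integer $D$, positive rationals $r_0,\ldots,r_{D-1}\notin\{2,1/2\}$, primes $q_1,q_2$, and a recursive sequence of positive integers $n_e$ with these properties. The function $g(n)=r_{n\bmod D}\,n$ maps positive integers to positive integers. For $i=1,2$, we have $\varphi_e(0)=i$ if and only if $q_i$ divides $g^t(n_e)$ for some $t\ge1$.

**Proof.** Take a universal register machine with halting states for the outputs 1 and 2. Give each state and each register its own odd prime, and let $D$ be their product. Encode a configuration as the prime of its state times the register primes raised to the register contents. A step multiplies this code by a rational determined by its residue modulo $D$. Use the multiplier 1 for halting or meaningless residues. □

Each $Dr_j$ is an integer, being a difference of two values of $g$.

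A language is *bounded* if it lies in some set $w_1^*\cdots w_n^*$. Bounded languages are closed under union, concatenation and taking factors, and have polynomially many factors of each length. Inclusion between two bounded languages given by $d$-grammars is decidable, since it reduces to inclusion of semilinear sets. The next lemma extends results of Ginsburg & Spanier (1964) for $d=1$.

**Lemma 2.** Let $L$ be given by a $d$-grammar.

(i) It is decidable whether $L$ is bounded. If it is not, one can compute a bounded regular set $P$ and distinct strings $x,y$ of equal length such that, for each $X\in\{x,y\}^*$, some string of $L$ has a prefix in $PX$.

(ii) If $L\subseteq a_1^*\cdots a_n^*$ for distinct letters $a_i$, its exponent vectors form a semilinear set whose periods have at most $2d$ non-zero entries.

**Proof.** A loop acts on tuples by substitution. Its *strings* are the maximal terminal factors of its components, and there are at most $2d$ of them. Its *pattern* is the function $f$ sending $j$ to the component that contains the $j$th variable. Some power of each loop has an idempotent pattern. For such a pattern, call $i$ *live* if $f(i)=i$. The other components contain no variables.

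For each nonterminal and each idempotent pattern $f$ occurring there, fix a loop $\gamma_f$ with that pattern. Call a tuple *normal* if its non-live components are the constants output by $\gamma_f$. If $\gamma$ has pattern $f$, then $\gamma_f\circ\gamma$ preserves normal tuples. On them it replaces each live component $y_i$ by
$$\lambda_i(\gamma)\,y_i\,\rho_i(\gamma),$$
where $\lambda_i(\gamma)$ and $\rho_i(\gamma)$ are terminal strings. Each string of $\gamma$ is a factor of one of these.

(i) Suppose first that, for each nonterminal, $f$ and $i$, the strings $\lambda_i(\gamma)$ commute with one another, and so do the $\rho_i(\gamma)$. They are then powers of finitely many strings, so the strings of all loops form a bounded set. Any derivation is a loop applied to a derivation in which the root nonterminal does not recur. Repeating this decomposition in the subtrees expresses each member of $L$ as a product of a bounded number of letters and loop strings. Thus $L$ is bounded.

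Otherwise, two of the displayed maps add non-commuting strings at some place. Their two compositions add strings of equal length at every place, and different strings at some place. Apply an arbitrary sequence of these compositions to a fixed derivable normal tuple, and complete the derivation in a fixed way. Let $x,y$ be the strings added at the leftmost place where the compositions differ. What precedes that place lies in a bounded regular set $P$, as required. In this case $L$ has exponentially many factors and is unbounded. To decide between the cases, search in parallel for such loops and for a set $w_1^*\cdots w_n^*$ containing $L$.

(ii) Let $\gamma$ be a power of a given loop with idempotent pattern, and take $\gamma_f=\gamma$. Iteration shows that each $\lambda_i(\gamma)$ and $\rho_i(\gamma)$ is a power of one letter. The loop therefore contains at most $2d$ different letters. □

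## 3 Weighted Grammars Suffice for Conservative Learning

**Theorem 2.** For all $d$ and $k$, the family $F(d,k)$ is learned by a conservative, consistent and responsive IIM whose guesses are weighted $d$-grammars.

**Proof.** There are three parts. Part (a) builds an automaton that rejects strings from given unbounded languages exactly when a given computation succeeds. Part (b) uses it to enumerate safe guesses, and part (c) assembles the learner.

(a) *From unbounded languages to a weighted automaton.* Suppose we are given $e$ and grammars for unbounded languages $L_1,\ldots,L_s$. We construct a nondeterministic finite automaton with integer weights. Let $\mathit{Out}$ be the set of strings on which it has no accepting run of positive weight. We shall ensure that $\mathit{Out}$ meets every $L_j$ if $\varphi_e(0)=1$, and is empty otherwise.

Obtain $P_j,x_j,y_j$ from Lemma 2. We want *markers* $\mu_j\in\{x_j,y_j\}^\ell$ such that, in each string of $P_j\mu_j$, the final $\mu_j$ is the only occurrence of any marker.

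Choose the markers independently at random, each from its $2^\ell$ possibilities. Given $\mu_j$, the strings of $P_j\mu_j$ have only polynomially many (in $\ell$) factors of length $|\mu_i|$. This bounds the number of bad choices of $\mu_i$ for $i\ne j$. If $\mu_j$ itself occurs too early, it is either a factor of a string of $P_j$, or a prefix of $ppp\cdots$ for such a factor $p$ shorter than $\mu_j$. Again only polynomially many choices are bad. Suitable markers therefore exist for large $\ell$. The requirement is decidable, so they can be found.

The automaton scans to the end of the first marker $\mu_j$, breaking ties by the least $j$. It then reads
$$x_j^{p_0}y_j\;x_j^{p_1}y_j\;\cdots\;x_j^{p_t}y_j,$$
up to the first $t\ge1$ for which $q_1$ divides $p_t$, and ignores the rest. Call the input *well formed* if this succeeds with $p_0=n_e$ and all $p_i>0$. This is a regular property.

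An input that is not well formed receives a run of weight 1. A well-formed input receives, for each $i<t$, two runs with weights
$$\pm D\,(p_{i+1}-g(p_i)).$$
To produce them, the automaton guesses $i$, the sign and the residue of $p_i$. It adds a fixed integer for each $x_j$ in the two blocks, and checks the residue.

Thus $\mathit{Out}$ consists of the well-formed strings whose numbers follow $g$. It is empty unless $\varphi_e(0)=1$. If $\varphi_e(0)=1$, let $X$ encode the computation as above. Some string of $L_j$ has a prefix in $P_j\mu_jX$, and that string lies in $\mathit{Out}$.

(b) *From the automaton to safe guesses.* Call $(S,H)$ *safe* if no $L\in F(d,k)$ satisfies $S\subseteq L\subsetneq L(H)$. We enumerate safe pairs by treating each finite $S$ that has candidates.

If some candidate is bounded, choose $G$ minimal under inclusion among the bounded candidates. Output $(S,G)$, with weight 1 on every rule. Subsets of bounded languages are bounded, so this pair is safe by Theorem 1(i).

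Otherwise, let $L_1,\ldots,L_s$ be the candidate languages. For each candidate $G$, compute $e$ such that $\varphi_e(0)=1$ if and only if $L(G)\not\subseteq L_j$ for some $j$. The usual product of $G$ with the automaton of part (a), carrying the weights of transitions to the rules, is a weighted $d$-grammar $H$ for $L(G)-\mathit{Out}$. Output $(S,H)$.

If $\varphi_e(0)=1$, then $L(H)$ contains no $L_j$, and hence no member of $F(d,k)$ that contains $S$. If not, then $L(H)=L(G)$ is contained in every such member. In both cases the pair is safe.

For $L\in F(d,k)$, take $T$ from Theorem 1(ii). All candidate languages for $T$ contain $L$, and one equals $L$. Hence a pair $(T,H)$ with $L(H)=L$ is output.

(c) *From safe guesses to an IIM.* We use the priority argument of Kapur & Bilardi (1990). At stage $n$, keep the previous guess if it contains the data. Otherwise, look among the first $n$ pairs for the first $(S,H)$ such that the data include $S$ and lie in $L(H)$, and guess $H$. If there is none, guess a grammar for exactly the data. This IIM is conservative, consistent and responsive.

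On a text for $L\in F(d,k)$, no guess properly contains $L$, so every wrong guess is eventually abandoned. Let $(S,H)$ be the first pair with $S\subseteq L\subseteq L(H)$. By safety, $L(H)=L$. From some stage on, this pair qualifies and no earlier pair does. The IIM therefore converges to a correct guess. □

For context-free targets, ordinary grammars of the next dimension can do the work of the weights.

**Theorem 3.** For all $k$, the family $F(1,k)$ is learned by a conservative, consistent and responsive IIM whose guesses are unweighted 2-grammars.

**Proof.** We need only construct a 2-grammar for $L(G)-\mathit{Out}$ when $G$ is context-free. The strings of $L(G)$ that are not well formed form a context-free language. For the others, fix the marker, residue and sign chosen by the automaton. One transducer can replace the chosen factor $x_j^py_jx_j^q$ by $a^pb^q$, with new letters $a,b$, and another can restore it. It remains to treat a context-free $J\subseteq\Sigma^+a^+b^+\Sigma^+$ and positive integers $\alpha,\beta$, and to generate the strings of $J$ for which $\alpha p-\beta q$ has a prescribed non-zero sign.

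Take a grammar for $J$ in Chomsky normal form whose nonterminals record which of the four zones they meet. In a derivation, consider the lowest node meeting both outer zones. Its left child contains no $b$, or its right child contains no $a$. The cases are mirror images, and we treat the first.

Call a finite automaton a *stream* if each transition emits either a string from a specified context-free language or one unit of a count. Unary context-free languages are regular, so the path from the left child to its last letter in $\Sigma$ is described by a stream, counting $a$'s.

On the path from the right child to its last $b$, the subtrees to the left contain first only $a$'s and later only $b$'s, with at most one mixed subtree in between. This gives two more streams and a semilinear set. The derivations in question thus yield a finite union of languages of the form
$$\{\,u\,u_1\,a^{p_1+p_2+p_0}\,b^{q_0+q_3}\,v_3\,v_2\,v\,\}.$$
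Here $(u,v)$ ranges over the contexts of a nonterminal, which a 2-grammar can generate. The pairs $(u_1,p_1)$, $(v_2,p_2)$, $(v_3,q_3)$ range independently over the outputs of streams 1, 2, 3, and $(p_0,q_0)$ ranges over a linear set.

A *step* is a stream transition, or a use of the constant or of a period of that linear set. Its weight is its contribution to $\alpha p-\beta q$. To test for a positive total, let each step of positive weight be *charged* any integer between 0 and its weight, charge other steps their weight, and require total charge 1. The test for a negative total is symmetric. Charges are non-negative in streams 1 and 2, non-positive in stream 3, and bounded in absolute value by some $W\ge1$.

Divide the steps into two groups. Initially group I is stream 2, with charge at least 0. Move into it, one at a time, the steps of the linear set and those of stream 3, starting at the right end of $v_3$. At the end only stream 1 remains in group II, so group I has charge at most 1. At some intermediate point, therefore, both groups have charge at most $W+1$ in absolute value. Stop there, with $v_3$ divided as $v_3'v_3''$.

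Each group can be scheduled, respecting a given direction in each stream, so that its running charge stays within $W+1$ of zero. Take a non-positive step when the charge is positive, and a non-negative step otherwise. If this becomes impossible, the remaining steps move the charge monotonically to its final value.

Group I can now be generated as a pair $(X_1,X_2)=(a\cdots ab\cdots b,\ v_3''v_2)$, and group II as a pair $(Y_1,Y_2)=(u_1a\cdots a,\ b\cdots bv_3')$. Every component grows at both ends. The nonterminals record the stream states, the running charge, and whether the constant has been used. A last rule forms
$$u\,Y_1X_1Y_2X_2\,v .$$
It checks that streams 1 and 2 are complete, that the two parts of stream 3 meet, that the constant was used once, and that the total charge is correct. This generates exactly the required strings. □

## 4 No Dimension Suffices for Itself Without Weights

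**Theorem 4.** There is an absolute constant $c$ such that the following holds whenever $|\Sigma|\ge2$, $d\ge1$, $m\ge1$ and $k\ge cm$. Let $M$ be an algorithm that, given a total index for any $L\in F(d,k)$, outputs a sequence of unweighted $d$-grammars, at least one of which generates $L$. Then, on some total index for some $L\in F(d,k)$, it outputs grammars for $m$ distinct proper supersets of $L$.

A total index yields a text, so the theorem applies to IIMs.

**Corollary 1.** If $|\Sigma|\ge2$ and $k\ge c$, no conservative IIM learns $F(d,k)$ with unweighted $d$-grammars as guesses.

**Proof of Theorem 4.** Part (a) defines languages $L_e$. Part (b) converts grammars for them into a normal form, and part (c) solves a restricted inclusion problem. Part (d) extracts a prediction about $\varphi_e(0)$ from any grammar that passes certain tests. Part (e) diagonalizes.

(a) *The languages.* A *cell* is the letter $\&$ or a string $[x,y]=a^xb^y\#$ with $x,y\ge0$. The cells $\&$ and $[x]=[x,x]$ are *tied*. The letters $\#$ and $\&$ are *marks*, and the sequence of marks in a string is its *frame*. Strings with a common frame are identified with their exponent vectors.

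A *pair of slope* $\rho>0$ is a string $[x,x'][y,y']$ with
$$y'-y=\rho\,(x-x').$$
Its cells are both tied or both untied, and an untied pair has only one slope. A *tile* is a tied cell or a pair. Untied cells can be paired with their neighbours in only one way, so:

(†) If a string is cut into tiles in two ways, the untied pairs are the same in both.

Let $p,q,r,s$ be positive integers, and let exactly one of the non-negative integers $u,v$ be non-zero. Consider the pairs
$$[\,p+rt_1+ut_3,\ p+rt_2+ut_3\,]\,[\,q+st_2+vt_3,\ q+st_1+vt_3\,],\qquad t_1,t_2,t_3\ge0. \tag{1}$$
They have slope $s/r$. They form a context-free set, since the three dependencies do not cross. The tied ones correspond to the linear set with constant $(p,q)$ and periods $(r,s)$, $(u,v)$.

The set of positive $(p,q)$ with $q\ne g(p)$ is a finite union of such linear sets. For $p\equiv j\pmod D$, use $(r,s)=(D,Dr_j)$, with second period $(0,1)$ where $q>g(p)$ and $(D,0)$ where $q<g(p)$. The members of the corresponding sets (1) are the *error pairs*. Their slopes differ from $2$ and $1/2$.

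The *guards of slope 2* are the pairs
$$[\,1+t_1+t_3,\ 1+t_2+t_3\,]\,[\,q+2t_2,\ q+2t_1\,],\qquad q\in\{1,2\},\quad t_1,t_2,t_3\ge0.$$
They satisfy $y\le2x'$. Reversing the order of the four exponents gives the *guards of slope* $1/2$. Let $Y=\{[n]:n\ge1\}$. Any two cells of $Y$ form a guard, which we take to have slope 2 if the first is at least as large as the second, and slope $1/2$ otherwise.

Let $V$ be the set of concatenations of guards and cells of $Y$, and put $E=V\cdot\{\text{error pairs}\}\cdot V$. A string of $Y^*$ lies in $E$ exactly when it has adjacent cells $[p][q]$ with $q\ne g(p)$. For $i=1,2$, put
$$R_i=[n_e]\;Y^*\;\{[n]\in Y: q_i\text{ divides }n\}.$$
By Lemma 1, $R_i\subseteq E$ if and only if $\varphi_e(0)=i$ fails.

Let $Z$ be the set of pairs of slope 1. Let $Z_1$ be its subset with $x=x'$, let $Z_2$ be its subset with $x'=y$, and put $Z_0=Z_1\cap Z_2$. The sets $Z_1$ and $Z_2$ are context-free. So are their complements in $Z$, because, with $t_3\ge1$:

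- $Z-Z_2$ consists of the vectors $(t_1+t_3,\,t_2+t_3,\,t_2,\,t_1)$ and their reversals;
- $Z-Z_1$ consists of the vectors $(t_1+t_3,\,t_1,\,t_2,\,t_2+t_3)$ and $(t_1,\,t_1+t_3,\,t_2+t_3,\,t_2)$.

Define
$$K_*=E\,\&\,V\,\&\,(Z-Z_2)\ \cup\ V\,\&\,E\,\&\,(Z-Z_1),\qquad K_e=K_*\ \cup\ R_1\,\&\,R_2\,\&\,Z_0 .$$
Membership in $K_e$ is decidable uniformly in $e$. For at least one $i$ we have $R_i\subseteq E$, and for that $i$,
$$K_e=K_*\ \cup\ R_1\,\&\,R_2\,\&\,Z_i. \tag{2}$$

If $w$ has $n$ marks, put $\hat w=w\diamond^n$, where $\diamond$ is a new letter. Let $\Phi(w)$ be the concatenation of $d$ copies of $\hat w$ over disjoint alphabets, with the even-numbered copies reversed. Put $L_e=\Phi(K_e)$.

The right side of (2) is a regular expression in the string $[n_e]$ and fixed context-free sets of tiles. Write it as a right-linear grammar over these, and append to each rule one $\diamond$ for each mark of its tile. This gives a non-erasing context-free grammar for $\{\hat w:w\in K_e\}$ with a bounded number of rules. Run each rule in $d$ components at once, and add a start rule. Thus $L_e$ has a non-erasing $d$-grammar with at most $c$ rules, for an absolute constant $c$.

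(b) *From a grammar to a box automaton.* A *box* is a set of one of three kinds:

- the set $\{\&\}$;
- a *cell box*, which is a linear set of cells $[n]$;
- a *pair box*, which is a linear set of pairs with a common slope in $\{1,2,1/2,r_0,\ldots,r_{D-1}\}$.

A pair box must contain an untied pair, and each of its periods must have exactly two non-zero entries. Periods $(0,0,t,t)$ are forbidden for slope 2, and periods $(t,t,0,0)$ for slope $1/2$.

A *tile automaton* is a finite automaton whose transitions are labelled by semilinear sets of tiles. It is a *box automaton* if all labels are boxes. A tile automaton for $K_e$ is computable from $e$.

*Claim 1:* There is an algorithm that, given a $d$-grammar $H$, halts either without output or with a box automaton $\mathcal A$ such that $L(H)=\Phi(L(\mathcal A))$. It gives an output whenever $L(H)=L_e$ for some $e$.

First test whether $L(H)=\Phi(K)$ for some set $K$ of non-empty sequences of cells, and stop if not. The shape of the strings is a regular condition. Otherwise the test can fail only through unequal counts, or through two copies that differ at corresponding positions. After a transducer has guessed two positions and relabelled the letters before them, these are linear conditions on letter counts. Hence the test is effective.

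Suppose $w$ has $n$ marks. The string $\Phi(w)$ has $2d$ *regions*, namely the cell part and the $\diamond$ part of each copy. Each region has $n$ *counted* letters, its marks or its $\diamond$'s. A node of a derivation contributes some counted letters to each region. The differences between these $2d$ numbers depend only on its nonterminal, because subtrees with the same root are interchangeable. Let $C$ be a computable bound on the differences. The *size* of a node is its contribution to the first region. Call the node *middle* if its size lies strictly between $C$ and $n-C$.

A middle node covers some, but not all, of each region. It covers at most $d$ intervals, so each region contains exactly one of their endpoints in its interior. Its first component is therefore a non-empty suffix of $w$ followed by at least one $\diamond$.

The size of the largest child of a node is at least a fixed fraction of the node's size, less a constant. So if $n$ exceeds a computable $n_0$, each node of size greater than $C$ is middle or has a middle descendant. All these nodes contain the last letter of $w$, and hence form a path from the root. Nodes off this path have size at most $C$, so sizes decrease by a bounded amount at each step along it.

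Choose one middle node of each size that occurs. The suffixes they cover cut $w$ into *segments*, each containing between 1 and $C'$ marks, for a computable $C'\ge n_0$. If $n\le n_0$, regard $w$ as one segment.

Form an automaton whose states are the nonterminals and a final state, with the start symbol as initial state. Its transitions read strings $s$ over $\{a,b,\#,\&\}$ having between 1 and $C'$ marks.

- From $A$ to $A'$ it reads $s$ if some derivation of $A$ with one open leaf $A'$ has a first component that begins with $s$ followed by the first variable of that leaf.
- From $A$ to the final state it reads $s$ if $A$ derives a tuple whose first component begins with $s\diamond$.

We have just seen that it accepts every $w\in K$. Conversely, composing the derivations along a path that accepts $w$ gives a string of $L(H)$ beginning with $w\diamond$, so $w\in K$.

Remove useless transitions and split the others by frame. Each label $J$ is effectively semilinear: temporary markers and a transducer extract it from the relevant derivations. Fix the derivations for the rest of an accepting path through $J$, and let only this part vary. This gives a $d$-grammar for $\Phi(s'Js'')$, for fixed $s',s''$. Give each block its own letter and apply Lemma 2(ii). The resulting periods have at most $2d$ non-zero entries and agree in all $d$ copies. Hence $J$ is a finite union of linear sets whose periods have at most two non-zero entries. Such a representation can be found by search. Split the transitions accordingly.

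The strings read along an accepting path now form a linear set $\Lambda$ over one frame. Call a division of this frame into tile positions *good* if each period lies within one position, and the constant and periods define a box at each position. In that case $\Lambda$ is the product of these boxes.

Every segment contains a mark, so a tile meets at most three consecutive segments. Thus only finitely many boxes arise, and a finite transducer can read a path, guess and check a good division, and write out its boxes. Test whether its domain includes every accepting path. If so, output an automaton $\mathcal A$ for the image of these paths.

It remains to find a good division when $K=K_e$. Each division, with slopes assigned to its pairs, defines a linear subspace, and $\Lambda$ lies in the union of these finitely many subspaces. It lies in one of them, since a product of non-zero polynomials cannot vanish at all non-negative integer points. Take that division, and split into two cells every pair that is tied throughout $\Lambda$.

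The constant and the periods satisfy the tile equations. A period that is non-zero in a tile has at least two non-zero entries there, and so none elsewhere. Finally, suppose a pair of slope 2 had a period $(0,0,t,t)$. Adding it repeatedly to an untied member would give a string of $K_e$ containing an untied tile of slope 2 with $y>2x'$. By (†) this tile would be a guard, which is impossible. Slope $1/2$ is symmetric. This proves Claim 1.

(c) *Testing sparse strings.* A cell is *$B$-small* if it is $\&$ or its exponents are at most $B$. A string is *$B$-sparse* if any five consecutive cells include a $B$-small one.

*Claim 2:* Given $B$ and tile automata $\mathcal A$ and $\mathcal B$, it is decidable whether $\mathcal A$ accepts every $B$-sparse string accepted by $\mathcal B$.

The *profile* of a string records its frame and, for each cell and each two adjacent cells, the labels of $\mathcal A$ and $\mathcal B$ that contain them. Acceptance depends only on the profile.

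Consider a maximal run of cells that are not small, together with its neighbouring small cells. The run has at most four cells. There are finitely many possibilities for the neighbours and the profile. For each, Presburger arithmetic decides whether a run exists, and if so we compute a representative. Replacing every run by its representative preserves the profile and sparseness, and brings all exponents below a computable bound. On strings obeying this bound, all the languages involved are effectively regular. This proves Claim 2.

(d) *From a box automaton to a prediction.*

*Claim 3:* There is an algorithm that, given $e$ and a $d$-grammar $H$, either rejects or answers $i\in\{1,2\}$. It does not reject if $L(H)=L_e$. If it answers $i$, then $L_e\subseteq L(H)$, and this inclusion is proper if $\varphi_e(0)=i$.

Apply Claim 1, and reject if there is no output. Choose $N$ divisible by $q_1q_2$ and by all non-zero entries of periods in $\mathcal A$. Take $N$ at least as large as $n_e$ and all entries of constants in $\mathcal A$. Reject unless both of the following hold.

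(T1) $\mathcal A$ accepts every $8N$-sparse string of $K_e$.

(T2) Each accepting path ends with $\{\&\}$ followed by a *tail*, consisting of two cell boxes or one pair box of slope 1. If the tail meets $Z_0$, no pair box precedes it.

Test (T1) is decidable by Claim 2, and (T2) is a regular condition on paths. Both hold if $L(\mathcal A)=K_e$. For (T2), note that every pair box contains an untied pair, whereas a string of $K_e$ ending in $Z_0$ has only tied cells.

From now on assume only that the tests are passed. Put $t^\circ=t$ if $t\le N$. Otherwise let $t^\circ$ be the number in $(N,2N]$ congruent to $t$ modulo $N$. Apply this operation cell by cell to tied strings. It preserves $R_1$ and $R_2$. Moreover:

(‡) A cell box that contains $[t^\circ]$ contains $[t]$.

Indeed, if $t\ne t^\circ$, then $t^\circ$ exceeds the constant, so the box has a period, and that period divides $t-t^\circ$.

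*We show first that $\mathcal A$ accepts $R_1\&R_2\&Z_0$.* Given $u\&v\&z$ in this set, the string $u^\circ\&v^\circ\&z$ is sparse and lies in $K_e$. It is accepted by (T1), along a path with no pair box before the tail by (T2). Now apply (‡).

*We show next that $\mathcal A$ accepts $K_*$.* Write $w\in K_*$ as in the definition of $K_*$, with one error pair. In the portions belonging to $V$, split every tied guard into two cells. Then join adjacent single cells of these portions into guards whenever both exceed $6N$, until no such cells remain adjacent. Each guard now has $t_1\ne t_2$ or $t_1=t_2>2N$.

Replace the parameters of each guard by $t_1^\circ,t_2^\circ,t_3^\circ$. If $t_1^\circ=t_2^\circ$, at least one of $t_1,t_2$ was decreased, and we add $N$ back to one that was. Call the resulting string $w'$. It lies in $K_*$, and its guards are all untied and $8N$-small. Each parameter is either unchanged, or has been decreased by a multiple of $N$ and still exceeds $N$.

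A run of cells of $w'$ that are not $8N$-small has length at most four, the longest possibility being the error pair with one single cell on each side. So $w'$ is accepted, by (T1). By (†), each of its guards is read by a pair box of the same slope.

Consider such a box of slope 2, the other case being symmetric. Its periods can only have the forms
$$(t,0,0,2t),\qquad(0,t,2t,0),\qquad(t,t,0,0),$$
with $t$ dividing $N$. These increase $t_1$, $t_2$, $t_3$ respectively by $t$. They are also, respectively, the only forms that change $y'$, $y$ and $x'-y/2$. Each of these three quantities is at most $N$ at the constant of the box, and exceeds $N$ in the guard if the corresponding parameter does. So the box has a period for every parameter that was decreased, and it contains the original guard. The same path therefore accepts $w$. We have proved $K_e\subseteq L(\mathcal A)$.

*Finally, we compute the answer.* Let $C_i$ be the set of strings read by paths that can be completed with a tail meeting both $Z_0$ and $Z_i-Z_0$. By (T2), these paths have no pair boxes.

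We have $R_1\&R_2\&\subseteq C_1\cup C_2$. To see this, append $z_0=[N+1][N+1]$ to a string of $R_1\&R_2\&$. The result is accepted, and the tail that reads $z_0$ has a period. This period is one of
$$(t,t,0,0),\quad(0,0,t,t),\quad(0,t,t,0),\quad(t,0,0,t).$$
Adding it to $z_0$ gives a member of $Z_1-Z_0$ or of $Z_2-Z_0$.

Let $R_i^\circ$ be the regular set of members of $R_i$ with exponents at most $2N$. Answer 1 if for every $u\in R_1^\circ$ there is a $v\in R_2^\circ$ with $u\&v\&\in C_1$. This is decidable, as it concerns only regular sets. Otherwise answer 2. In that case some $u\in R_1^\circ$ has $u\&v\&\in C_2$ for every $v\in R_2^\circ$.

Suppose the answer is 1 and $\varphi_e(0)=1$. Take $u\in R_1-E$. For some $v$ we have $u^\circ\&v\&\in C_1$, and hence $u\&v\&\in C_1$ by (‡). So $\mathcal A$ accepts $u\&v\&z$ for some $z\in Z_1-Z_0$. This string is not in $K_e$, because $u\notin E$, $z\in Z_1$ and $z\notin Z_0$. If the answer is 2 and $\varphi_e(0)=2$, argue in the same way from $v\in R_2-E$. This proves Claim 3.

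(e) *Diagonalization.* Let $h_1,\ldots,h_m$ be morphisms from the alphabet of the $L_e$ into $\Sigma^*$, such that all the images of letters under all the $h_j$ are distinct and have the same length. For any $e_1,\ldots,e_m$, the language
$$L=h_1(L_{e_1})\cup\cdots\cup h_m(L_{e_m})$$
lies in $F(d,cm)$, and a total index for it is computable from the $e_j$. For a $d$-grammar $H$, let $H_j$ be a $d$-grammar for $h_j^{-1}(L(H))$. Say that $H$ *passes* if the algorithm of Claim 3 rejects none of the $(e_j,H_j)$. Every grammar for $L$ passes, and every grammar that passes generates a superset of $L$.

By the recursion theorem, choose $e_1,\ldots,e_m$ so that the values $\varphi_{e_j}(0)$ are defined by the following procedure. Run $M$ on the index for $L$. In round $j=1,\ldots,m$, find the first output $H$ that passes and generates none of the strings $w_1,\ldots,w_{j-1}$. Define $\varphi_{e_j}(0)$ to be the answer given for $(e_j,H_j)$. Then search for a string $w_j\in L(H)-L$.

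The first search ends because $M$ outputs a grammar for $L$. The second ends by Claim 3. Each grammar selected thus generates a proper superset of $L$. The one selected in round $j$ generates $w_j$ and the later ones do not, so the $m$ languages are distinct. □

For context-free targets, with $|\Sigma|\ge2$ and $k\ge c$, Theorem 3 and Corollary 1 show that the least dimension of unweighted guesses permitting conservative learning is exactly 2. For $d\ge2$, under the same assumptions, dimension $d$ suffices with weights and fails without them. We have not determined whether unweighted guesses of some higher dimension suffice in that case.

## References

ALMAGOR, S., BOKER, U. & KUPFERMAN, O. (2011) What's decidable about weighted automata? *Automated Technology for Verification and Analysis*, LNCS 6996, 482-491.

ANGLUIN, D. (1980) Inductive inference of formal languages from positive data. *Information and Control*, 45, 117-135.

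BERWICK, R. (1985) *The Acquisition of Syntactic Knowledge*. MIT Press, Cambridge.

CASE, J. & KÖTZING, T. (2016) Strongly non-U-shaped language learning results by general techniques. *Information and Computation*, 251, 1-15.

CONWAY, J. H. (1972) Unpredictable iterations. *Proceedings of the Number Theory Conference*, University of Colorado, Boulder, 49-52.

GINSBURG, S. & SPANIER, E. H. (1964) Bounded ALGOL-like languages. *Transactions of the American Mathematical Society*, 113, 333-368.

GOLD, E. M. (1967) Language identification in the limit. *Information and Control*, 10, 447-474.

HARTMANIS, J. (1967) Context-free languages and Turing machine computations. *Proceedings of Symposia in Applied Mathematics*, 19, 42-51.

HOPCROFT, J. E. (1969) On the equivalence and containment problems for context-free languages. *Mathematical Systems Theory*, 3, 119-124.

KANAZAWA, M. (1998) *Learnable Classes of Categorial Grammars*. CSLI Publications, Stanford.

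KAPUR, S. (1991) *Computational Learning of Languages*. Ph.D. thesis, Cornell University.

KAPUR, S. & BILARDI, G. (1990) Language learning without overgeneralization. Technical Report 90-1168, Department of Computer Science, Cornell University.

LANGE, S. & ZEUGMANN, T. (1993) Language learning in dependence on the space of hypotheses. *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, 127-136.

MINSKY, M. L. (1967) *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs.

PARIKH, R. J. (1966) On context-free languages. *Journal of the ACM*, 13, 570-581.

SEKI, H., MATSUMURA, T., FUJII, M. & KASAMI, T. (1991) On multiple context-free grammars. *Theoretical Computer Science*, 88, 191-229.

SHINOHARA, T. (1994) Rich classes inferable from positive data: length-bounded elementary formal systems. *Information and Computation*, 108, 175-186.

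VIJAY-SHANKER, K., WEIR, D. J. & JOSHI, A. K. (1987) Characterizing structural descriptions produced by various grammatical formalisms. *Proceedings of the 25th Annual Meeting of the Association for Computational Linguistics*, 104-111.
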